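# Function Value Learning Attains the Rate of the Best Step Sizes in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garrigos, Gower and Schaipp asked whether the optimal losses $f_i(w^*)$ used by the stochastic Polyak step size can be learned during training. Their method FUVAL showed no advantage over SGD. We prove that learned function values give a polynomial advantage, and that at high accuracy it is the largest that step sizes can give.

On smooth strongly convex finite sums, plain SGD with i.i.d. sampling and step sizes computed only from the sampled indices and losses reaches error $\tilde O(r\kappa\sigma^2/(\mu T^2))$ once $\tilde O(\kappa)$ passes have been made. Here $r\le\min\{n-1,d\}$ is the rank of the gradients at the solution. No step sizes in $[0,1/\mu]$ do better in the worst case, even if they and the data order are chosen with full knowledge of the problem. Rules that ignore the problem, including random reshuffling, pay $n$ in place of $r$ already in dimension two. Under a Bernstein condition, a small change to FUVAL gives such gains after a few passes.

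Our methods need tuning, our constants are large, and we report no experiments.

## 1 Introduction

We want to solve the finite-sum problem

$$w^*\in\operatorname*{argmin}_{w\in\mathbb R^d} f(w),\qquad f(w):=\frac1n\sum_{i=1}^n f_i(w),$$

using plain SGD,

$$w^{t+1}=w^t-\gamma_t\nabla f_{i_t}(w^t),\qquad \gamma_t\ge0. \tag{1}$$

The SPS$_+$ method of Garrigos, Gower and Schaipp [GGS23] chooses

$$\gamma_t=\frac{(f_{i_t}(w^t)-f_{i_t}(w^*))_+}{\|\nabla f_{i_t}(w^t)\|^2}.$$

Since the values $f_i(w^*)$ are rarely available, they proposed FUVAL, which learns them. They found no advantage of stochastic FUVAL over SGD, in theory or in practice. This leaves two questions. How much can a step size gain from information about the losses? And how much of that gain survives when the information must be learned?

**Assumption 1.1.** Each $f_i$ is convex and $L$-smooth. The vectors $b_i:=\nabla f_i(w^*)$ satisfy $\|b_i\|\le\sigma$ and span a space of dimension $r\ge1$.

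This assumption holds throughout. Let $J\in\mathbb R^{n\times d}$ have rows $b_i^\top$, so that $J^\top\mathbf 1=0$. We write

$$\Delta(w):=f(w)-f(w^*),\qquad D:=\|w^0-w^*\|,\qquad s_i^*:=f_i(w^*).$$

When $f$ is $\mu$-strongly convex, $\kappa:=L/\mu$. The notation $\tilde O$ hides logarithmic factors.

We compare three ways of running (1).

- An **oblivious** rule draws the sequence $(i_t,\gamma_t)$ without looking at the problem, apart from its constants. This covers all schedules, random reshuffling, and any correction based on visit counts.
- A **loss-based** rule receives i.i.d. uniform indices. It computes $\gamma_t$ from the pairs $(i_k,f_{i_k}(w^k))$ with $k\le t$, the problem constants, and coin flips.
- A **clairvoyant** rule knows every $f_i$ and chooses the indices and step sizes as it likes.

Let $S:=\sigma^2/(\mu\epsilon)$, the usual complexity of SGD for reaching $\Delta\le\epsilon$. For small $\epsilon$ we prove the following.

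| Rule | Number of steps | Statement |
|---|---|---|
| Oblivious, even with $r=1$ and $d=2$ | $\Omega(\min\{S,\sqrt{n\kappa S}\})$ | Theorem 2.1(b) |
| Loss-based | $\tilde O(n\kappa+\sqrt{r\kappa S})$ | Corollary 4.2 |
| Clairvoyant | $\Omega(\min\{S,\sqrt{r\kappa S}\})$ | Theorem 2.1(a) |

Thus for $S\ge n^2\kappa/r$, the sampled losses are worth as much as complete knowledge of the problem, in the worst case and up to logarithms. In particular, learning the $f_i(w^*)$ is then as good as knowing them.

### 1.1 Function Splitting and the Weight of a Data Point

FUVAL is derived from the function splitting reformulation

$$\min_{w,s}\ \frac1n\sum_{i=1}^n s_i\quad\text{subject to}\quad f_i(w)\le s_i,\quad i=1,\dots,n. \tag{2}$$

Its step size is proportional to a weight $\tau_t$. It updates the sampled target by $s_{i_t}\leftarrow s_{i_t}+\rho\delta(\tau_t-1)$, where $\rho$ and $\delta$ are parameters. Summing this update gives

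$$\sum_{t<T:\ i_t=i}\tau_t=\#\{t<T:i_t=i\}+\frac{s_i^T-s_i^0}{\rho\delta}.$$

While the targets stay bounded, the total weight of each data point follows its random visit count, as it does in SGD.

We replace the visit count by $T/n$. The losses can then do a second job. Near the solution, $f_i(w)-f_i(w^*)\approx\langle b_i,w-w^*\rangle$ is the inner product between the next noise vector and the accumulated error. This is the one number that an online vector balancing algorithm needs.

### 1.2 Background

Stochastic Polyak step sizes were developed in [BZK20, LVLL21]. Learned per-sample targets appear in [GDR21], whose method also has a step that shifts all targets together. With the $f_i(w^*)$ known, [GGS23, G+25] obtain the rates of tuned SGD. Without interpolation these are $T^{-1/2}$ for convex problems and $T^{-1}$ for strongly convex ones. The advantages established in this line of work concern adaptivity and stability [SGT26].

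Faster rates are known when the method controls the data order. We quote them from [CLY23], up to differences in how the noise is measured.

- Random reshuffling has rate $\tilde\Theta(n\kappa\sigma^2/(\mu T^2))$ after about $\kappa$ passes. Before that it is no better than SGD; see also [SS21, Liu26].
- GraB [LGD22] reorders the data using gradient vectors. After about $\kappa$ passes it attains $\tilde O(\mathsf H^2\kappa^2\sigma^2/(\mu T^2))$, where the herding bound $\mathsf H$ depends on the dimension.
- For arbitrary permutations and a constant step size, the lower bound is $\Omega(\kappa\sigma^2/(\mu T^2))$.

In addition, [KCY25] show that some permutation beats SGD in fewer than $\kappa$ passes, but it is built from the gradients at the solution. Our methods neither choose the order nor inspect a gradient. SVRG [JZ13] and SAGA [DBL14] converge linearly, but they change the direction in (1) and so fall outside our question.

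We borrow three ideas. Balancing by linear feedback comes from the self-balancing walk of [ALS21]. Comparing the iterates with a moving sequence built from the $\nabla f_i(w^*)$ comes from [MKR20]. The virtual iterate in Section B.4 is the one used for error feedback [SCJ18].

## 2 The best step sizes in hindsight

We first determine what there is to aim for. Let $\kappa\ge4$ and $\alpha:=2/\sqrt\kappa$. For $w=(x,y)\in\mathbb R^r\times\mathbb R$, define the cone $\mathcal C:=\{\|x\|\le\alpha y\}$ and set

$$f_i(w):=\frac L4\operatorname{dist}(w,\mathcal C)^2+\frac\mu2\|w\|^2+\langle b_i,x\rangle,\qquad w^0:=(0,D), \tag{3}$$

where $\|b_i\|=\sigma$ and $\sum_i b_i=0$. These functions are $L$-smooth and $\mu$-strongly convex, with $w^*=0$ and $f_i(w^*)=0$. Whenever noise pushes the iterate out of the narrow cone, the restoring force also pushes $y$ away from the solution.

**Theorem 2.1 (Limits of step sizes).** There is an absolute constant $c>0$ with the following property. Let $T\ge\kappa\ge4$, let all step sizes lie in $[0,1/\mu]$, and define

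$$\mathcal E(j):=c\min\Big\{\mu D^2,\ \frac{\sigma^2}{\mu T},\ \frac{j\kappa\sigma^2}{\mu T^2}\Big\}.$$

**(a)** Let $r+1$ divide $n$. Let the $b_i$ list the vertices of a regular simplex in $\mathbb R^r$, each equally often. Then every sequence $(i_t,\gamma_t)$ satisfies $\Delta(w^T)\ge\mathcal E(r)$ on (3).

**(b)** Let $n$ be even and $r=1$. Let $b_i=\sigma$ for a uniformly random half of the indices, and $b_i=-\sigma$ for the rest. Then every oblivious rule satisfies $\mathbb E\,\Delta(w^T)\ge\mathcal E(n)$ on (3).

The theorem concerns the iterates themselves, not their averages. Our upper bounds also hold for a single iterate.

## 3 FUVAL$_+$: Function value learning with a shared decrement

Let $e_i$ denote the $i$th basis vector of $\mathbb R^n$.

> **Algorithm 1: FUVAL$_+$**
>
> **Inputs:** $\lambda,\delta>0$, $\rho\in(0,1]$, $w^0\in\mathbb R^d$, $s^0\in\mathbb R^n$.
>
> For $t=0,1,\dots$, sample $i=i_t$ uniformly and set
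>
> 1. $\tau_t=\min\{2,\ (f_i(w^t)-s_i^t+\delta)_+/\delta\}$,
> 2. $w^{t+1}=w^t-\lambda\tau_t\nabla f_i(w^t)$,
> 3. $s^{t+1}=s^t+\rho\delta\,(\tau_te_i-\tfrac1n\mathbf 1)$.

There are two changes from FUVAL. The decrement in line 3 is shared among all the targets, which takes constant time if one stores a common offset. We also drop the squared gradient norm from the denominator of $\tau_t$.

### 3.1 SGD viewpoint

Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(z)=\min\{2,(1+z)_+\}$. The function

$$\frac1n\sum_{i=1}^n s_i+\frac1n\sum_{i=1}^n\delta\,\Psi\Big(\frac{f_i(w)-s_i}{\delta}\Big)$$

is a smooth penalty form of (2), and minimizing it over $s$ returns $f(w)$. Algorithm 1 is SGD on this function, with step size $\lambda$ in $w$ and $\rho\delta$ in $s$. It samples only the second sum, whereas FUVAL samples both.

### 3.2 Balancing viewpoint

Run Algorithm 1 with the same indices on the affine functions $f_i(w^*)+\langle b_i,w-w^*\rangle$, starting from $(w^*,s^*)$. We call this the *reference run* and mark it with hats. Put $a^t:=\sum_{k<t}(\hat\tau_ke_{i_k}-\frac1n\mathbf 1)$. Since $J^\top\mathbf 1=0$,

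$$\hat w^t=w^*-\lambda J^\top a^t,\qquad \hat s^t=s^*+\rho\delta a^t,\qquad \hat\tau_t=\min\{2,(1-(Qa^t)_{i_t})_+\}, \tag{4}$$

where $Q:=\rho I+\frac\lambda\delta JJ^\top$. So the losses feed back the Gram matrix of the optimal gradients, although the method never forms it. This feedback keeps the accumulated noise small.

**Lemma 3.1 (Balancing).** Let $Q\in\mathbb R^{n\times n}$ be positive semidefinite with $Q_{ii}\le q\le1$, and let $\beta\in\mathbb R^n$. For i.i.d. uniform indices, let

$$a^0=0,\qquad a^{t+1}=a^t+\tau_te_{i_t}-\beta/n.$$

Suppose $\tau_t\in[0,2]$ is a function of $(a^t,i_t)$ that equals $\beta_{i_t}-(Qa^t)_{i_t}$ whenever $\|Qa^t\|_\infty\le\frac14$. Let $\theta$ be the first $t$ with $\|Qa^t\|_\infty>\frac14$. Then:

1. $\mathbb E[1_{t<\theta}\,Q^{1/2}a^t(a^t)^\top Q^{1/2}]\preceq4I$ for every $t$.
2. With probability at least $1-4nTe^{-1/(140q)}$, we have $\theta>T$ and $\langle a^t,Qa^t\rangle\le\operatorname{rank}(Q)/(16q)$ for all $t\le T$.

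### 3.3 Convergence

Define

$$B_i(w):=f_i(w)-f_i(w^*)-\langle b_i,w-w^*\rangle,\qquad h_i:=\nabla B_i .$$

Then $B_i\ge0$ and $\frac1n\sum_iB_i=\Delta$. The next lemma ties the true run to the reference run. It holds along every sequence of indices and from any starting point.

**Lemma 3.2 (Comparison).** Let $\lambda\le1/(8L)$ and $\delta\ge2\lambda\sigma^2$. Define

$$V_t:=\frac{\|w^t-\hat w^t\|^2}{2\lambda}+\frac{\|s^t-\hat s^t\|^2}{2\rho\delta}.$$

Then $V_{t+1}\le V_t-\hat\tau_tB_{i_t}(w^t)+4B_{i_t}(\hat w^t)$.

*Proof.* Drop the index $t$. Put $\zeta:=\tau-\hat\tau$, $h:=h_i(w)$, $\hat h:=h_i(\hat w)$ and $g:=\zeta b_i+\tau h$. Expanding the squares gives

$$V_{t+1}-V_t=-\langle g,w-\hat w\rangle+\frac\lambda2\|g\|^2+\zeta(s_i-\hat s_i)+\frac{\rho\delta}2\zeta^2 .$$

The weight is a nondecreasing, $1/\delta$-Lipschitz function of the loss minus the target. Hence

$$\zeta\big(\langle b_i,w-\hat w\rangle+B_i(w)-(s_i-\hat s_i)\big)\ge\delta\zeta^2 .$$

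By Lemma A.1(a),

$$\langle h,w-\hat w\rangle\ge B_i(w)-B_i(\hat w)+\frac1{2L}\|h-\hat h\|^2 .$$

By $\lambda\tau\le1/(4L)$ and Lemma A.1(b),

$$\frac\lambda2\|g\|^2\le\lambda\sigma^2\zeta^2+\lambda\tau^2\|h\|^2\le\lambda\sigma^2\zeta^2+\frac\tau{2L}\|h-\hat h\|^2+\tau B_i(\hat w).$$

Combining the four displays,

$$V_{t+1}-V_t\le-\hat\tau B_i(w)+2\tau B_i(\hat w)-\Big(\delta-\lambda\sigma^2-\frac{\rho\delta}2\Big)\zeta^2 .$$

The last bracket is nonnegative, and $\tau\le2$. ∎

Let $H\succeq0$ satisfy $\Delta(w)\le\frac12\langle w-w^*,H(w-w^*)\rangle$ for all $w$. Let $\Pi$ be the orthogonal projection onto the span of the $b_i$, and set

$$\Lambda:=\max\{L,\operatorname{tr}(H\Pi)\}.$$

The choice $H=LI$ always gives $\Lambda=rL$. For linear models $f_i(w)=\phi_i(\langle x_i,w\rangle)$, the choice $H=\frac Ln\sum_ix_ix_i^\top/\|x_i\|^2$ gives $\Lambda=L$ in every dimension.

**Theorem 3.3 (Convergence of FUVAL$_+$).** Let $\ell\ge140\log(8nT^3)$. Let $\rho=1/(2\ell)$, $\lambda\le1/(8L)$ and $\delta\ge2\ell\lambda\sigma^2$. Then

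$$\frac1T\sum_{t<T}\mathbb E\,\Delta(w^t)\le\frac{D^2}{\lambda T}+\frac{2\ell\|s^0-s^*\|^2}{\delta T}+11\Lambda\lambda\delta . \tag{5}$$

*Proof.* Apply Lemma 3.1 to (4) with $\beta=\mathbf 1$ and $q=1/\ell$. The singular value decomposition of $J$ shows that $J^\top Q^{-1}J\preceq(\delta/\lambda)\Pi$. Part 1 of the lemma therefore gives

$$\mathbb E[1_{t<\theta}\Delta(\hat w^t)]\le2\lambda^2\operatorname{tr}(HJ^\top Q^{-1}J)\le2\Lambda\lambda\delta .$$

For $t<\theta$ we have $\hat\tau_t\ge\frac34$. The event $\{t<\theta\}$ and the points $w^t,\hat w^t$ are determined before $i_t$ is drawn. Summing Lemma 3.2 over $t<\min\{T,\theta\}$ and taking expectations yields

$$\frac1T\sum_{t<T}\mathbb E[1_{t<\theta}\Delta(w^t)]\le\frac{4V_0}{3T}+\frac{32}3\Lambda\lambda\delta .$$

By part 2, $\mathbb P(\theta\le T)\le T^{-2}$. By Lemma A.1(e), the times $t\ge\theta$ then add at most

$$\frac{LD^2}{T^2}+4L\lambda^2\sigma^2\le\frac{D^2}{8\lambda T}+\frac13\Lambda\lambda\delta .$$

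Substituting the value of $V_0$ gives (5). ∎

The first two terms of (5) have the same form as in [GGS23, Section 3.3]. The noise term there is of first order in the step parameters, while ours is of second order. Taking $\delta=2\ell\lambda(\sigma^2+\|s^0-s^*\|^2/D^2)$ and optimizing $\lambda$ gives the convex rate

$$\tilde O\bigg(\frac{LD^2}T+\frac{\big(\Lambda D^2(\sigma^2D^2+\|s^0-s^*\|^2)\big)^{1/3}}{T^{2/3}}\bigg).$$

The left side of (5) is the expected error of the last iterate when the stopping time is drawn uniformly in advance. We can therefore restart the method without leaving the form (1).

**Corollary 3.4 (Few passes).** Let $f$ be $\mu$-strongly convex, with $\Delta(w^0)\le\Delta_0$ and $0<\epsilon<\Delta_0$. Suppose the Bernstein condition

$$\frac1n\sum_{i=1}^n\big(f_i(w)-f_i(w^*)\big)^2\le\nu\,\Delta(w)\qquad\text{whenever }\Delta(w)\le\Delta_0 \tag{6}$$

holds. For any fixed $p\in(0,1)$, restarted FUVAL$_+$ is a loss-based rule that ends with $\Delta\le\epsilon$, with probability at least $1-p$, after

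$$\tilde O\bigg(n+\kappa+\sqrt{\frac{\Lambda}{\mu\epsilon}\Big(\frac{\sigma^2}\mu+n\nu\Big)}\bigg)\quad\text{steps.}$$

If $n\nu=O(\sigma^2/\mu)$, this is $\tilde O(n+\kappa+\sqrt{r\kappa S})$. Learning the targets then costs only a polylogarithmic number of passes.

**Remark 3.5 (An early separation).** On (3) we have $\|x\|\le\alpha\|w\|+\operatorname{dist}(w,\mathcal C)$, and so $\|x\|^2\le16\Delta(w)/L$. For the instances of Theorem 2.1, the left side of (6) equals $\Delta(w)^2+\sigma^2\|x\|^2/r$. Hence (6) holds with $\nu=\Delta_0+16\sigma^2/(rL)$.

Now take the instance of Theorem 2.1(b) with $\kappa=n$ and $\Delta_0=\Delta(w^0)=\sigma^2/L$. For $1\le P\le n$, every oblivious rule has expected error $\Omega(\Delta_0/P)$ after $P$ passes. FUVAL$_+$ reaches error $\Delta_0/P^2$ in $\tilde O(P)$ passes, with probability $1-p$.

## 4 Extrapolating the function values

We now remove condition (6). In Algorithm 1 a target moves only when its data point receives more or less than its share of the weight. This is the source of the term $\|s^0-s^*\|^2$ in (5). The next method measures the slope of each loss and moves the targets in advance.

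Let $\operatorname{clip}$ denote the projection onto $[-\frac14,\frac14]$.

> **Algorithm 2: FUVAL with extrapolated targets**
>
> **Inputs:** $\lambda,\delta>0$, an integer $m$, and $w^0$. Set $N=mn$ and $a=0\in\mathbb R^n$.
>
> Each cycle sets $\beta=\mathbf 1-a/m$ and runs four blocks of $N$ steps of (1). Below, $i$ is the sampled index and $w$ is the current iterate.
>
> 1. Use step size $0$ and record $p_i=f_i(w)$.
> 2. Use step size $\lambda\beta_i/n$ the first time $i$ is drawn in this block, and $0$ otherwise.
> 3. Use step size $0$ and record $p_i'=f_i(w)$.
> 4. At step $t=0,\dots,N-1$ of this block, use step size $\lambda\tau_t$, where
> $$s_i^t=p_i'+t(p_i'-p_i),\qquad \tau_t=\beta_i+\operatorname{clip}\big((f_i(w)-s_i^t)/\delta\big).$$
>
> After the cycle, set $a_i\leftarrow a_i+W_i/\lambda-m$, where $W_i$ is the sum of the step sizes given to $i$ during the cycle.
>
> If at the end of a block some index has been drawn a number of times outside $[\frac78m,\frac98m]$ in that block, use step size $0$ from then on.

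The method stores $O(n)$ scalars besides the iterate. The proof below shows that its step sizes lie in $[0,2\lambda]$.

**Theorem 4.1 (Convergence with extrapolated targets).** Run $K$ cycles with $m=2\ell$, so that $T=4KN$, where $\ell$ is an integer with $\ell\ge140\log(8nT^3)$. Let $\lambda\le1/(1200NL)$ and $\delta=\ell\lambda\sigma^2$. Then

$$\frac1K\sum_{k<K}\mathbb E\,\Delta(w^{4kN})\le\frac{81D^2}{\lambda T}+2000\,\ell^2rL\lambda^2\sigma^2 .$$

For convex $f$, optimizing $\lambda$ gives the rate $\tilde O\big(nLD^2/T+(rL\sigma^2D^4)^{1/3}T^{-2/3}\big)$. For strongly convex $f$ we obtain our main result.

**Corollary 4.2 (Learning matches hindsight).** Let $f$ be $\mu$-strongly convex, with $\Delta(w^0)\le\Delta_0$ and $0<\epsilon<\Delta_0$. There is a loss-based rule whose last iterate satisfies $\mathbb E\,\Delta\le\epsilon$ after

$$\tilde O\Big(n\kappa+\sqrt{r\kappa\sigma^2/(\mu\epsilon)}\Big)\quad\text{steps.}$$

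*Proof.* Take $\lambda=\min\{1/(1200NL),\ \sqrt{\epsilon/(8000\ell^2rL\sigma^2)}\}$ and the least $K$ with $T\ge324/(\mu\lambda)$. A logarithmically large $\ell$ meets the condition of Theorem 4.1.

Stop after a number of cycles drawn uniformly from $\{0,\dots,K-1\}$. Since $D^2\le2\Delta(w^0)/\mu$, the expected error is then at most $\frac12\Delta(w^0)+\frac\epsilon4$. Repeat this $\lceil\log_2(2\Delta_0/\epsilon)\rceil$ times, each time starting from the current iterate. ∎

By Theorem 2.1(a), the second term is optimal up to logarithms. We do not know the smallest possible additive term in place of $n\kappa$.

## A Auxiliary Lemmas

**Lemma A.1 (Smoothness inequalities).** For all $u,w\in\mathbb R^d$:

(a) $B_i(u)\ge B_i(w)+\langle h_i(w),u-w\rangle+\frac1{2L}\|h_i(u)-h_i(w)\|^2$.

(b) $\|h_i(w)\|^2\le2LB_i(w)$.

(c) $\langle h_i(w),u-w^*\rangle\ge B_i(w)-\frac L2\|u-w\|^2$.

(d) $B_i(u)\le2B_i(w)+L\|u-w\|^2$.

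(e) If every step size in (1) is at most $2\lambda\le1/L$, then $\Delta(w^t)\le LD^2+4L\lambda^2\sigma^2T^2$ for $t\le T$.

*Proof.* Part (a) is [Nes04, Theorem 2.1.5] for the convex $L$-smooth function $B_i$. Applying it to the points $w$ and $w^*$, in both orders, gives (b) and

$$\langle h_i(w),w-w^*\rangle\ge B_i(w)+\tfrac1{2L}\|h_i(w)\|^2. \tag{7}$$

Young's inequality gives $|\langle h_i(w),u-w\rangle|\le\frac1{2L}\|h_i(w)\|^2+\frac L2\|u-w\|^2$. Together with (7) this proves (c). Together with the descent lemma and (b) it proves (d).

Finally, (7) gives $\|w-\gamma h_i(w)-w^*\|\le\|w-w^*\|$ for $0\le\gamma\le1/L$. Hence $\|w^t-w^*\|\le D+2\lambda\sigma T$, and (e) follows by smoothness. ∎

**Lemma A.2 (Freedman's inequality [Fre75]).** Let $M$ be a finite sum of martingale differences, each at most $R$ in absolute value, whose conditional variances sum to at most $V$. Then for $z>0$,

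$$\mathbb P(|M|\ge z)\le2\exp\Big(-\frac{z^2}{2(V+Rz/3)}\Big).$$

## B Missing Proofs

### B.1 Proof of Theorem 2.1

Let $\varrho:=r$ in case (a) and $\varrho:=n-1$ in case (b). Fix the sequence $(i_t,\gamma_t)$. In case (b), conditioning on it does not change the law of the $b_i$. Set

$$k:=\min\Big\{\Big\lfloor\frac{\varrho+1}2\Big\rfloor,\Big\lfloor\frac T\kappa\Big\rfloor\Big\},\qquad \eta:=10^{-4},\qquad Y:=\frac{\eta}{500}\cdot\frac{\sigma\sqrt{k\kappa}}{\mu T}.$$

We have $k\ge\frac12\min\{\varrho,T/\kappa\}$ and $\Delta(w)\ge\frac\mu2\|w\|^2$. So it suffices to prove that $\|w^T\|\ge\min\{D/2,Y\}$, always in case (a) and with probability at least $1/200$ in case (b).

**Step 1: discounting.** Let $(g_t,-c_t)$ be the gradient of $\frac L4\operatorname{dist}(\cdot,\mathcal C)^2$ at $w^t$. It lies in the polar cone of $\mathcal C$, and $w^t-\frac2L(g_t,-c_t)\in\mathcal C$. Since $\alpha^2=4\mu/L\le1$, these two facts give

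$$c_t\ge\alpha\|g_t\|,\qquad \|x^t\|\le\alpha y^t+\frac2L(\alpha c_t+\|g_t\|)\le\alpha\Big(y^t+\frac{c_t}\mu\Big). \tag{8}$$

Define $\pi_t:=\prod_{j=t}^{T-1}(1-\mu\gamma_j)\in[0,1]$, $\omega_t:=\gamma_t\pi_{t+1}$ and $X_t:=\pi_tx^t$. Then (1) becomes

$$X_{t+1}=X_t-\omega_t(b_{i_t}+g_t),\qquad \pi_{t+1}y^{t+1}=\pi_ty^t+\omega_tc_t. \tag{9}$$

The total weight is $W:=\sum_t\omega_t=(1-\pi_0)/\mu$. If $\pi_0\ge\frac12$, then $y^T\ge D/2$ and we are done. So assume $\frac1{2\mu}\le W\le\frac1\mu$.

**Step 2: a random window.** Lay the steps end to end on $[0,W]$, giving step $t$ an interval of length $\omega_t$. On that interval, let $b(\cdot)=b_{i_t}$ and $g(\cdot)=g_t$, and let $X(\cdot)$ interpolate linearly from $X_t$ to $X_{t+1}$.

Let $U:=kW/(4T)$ and draw $u$ uniformly from $[0,W/2]$. By (9),

$$Z:=\int_u^{u+U}b=X(u)-X(u+U)-\int_u^{u+U}g. \tag{10}$$

**Step 3: $Z$ is often large.** Each boundary between steps falls inside the window with probability at most $2U/W=k/(2T)$. By Markov's inequality, the window meets at most $k$ steps with probability at least $\frac12$.

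Fix such a window. Let $v_j\ge0$ be the total length it gives to vertex $j$ in case (a), or to index $j$ in case (b). Put $A:=\sum_jv_j^2$, so that $A\ge U^2/k$.

Distinct vertices have inner product $-\sigma^2/\varrho$. In case (b), $\mathbb E[b_ib_j]=-\sigma^2/\varrho$ for $i\ne j$. In both cases, with the expectation taken over the $b_i$,

$$\mathbb E\|Z\|^2=\sigma^2\,\frac{(\varrho+1)A-U^2}{\varrho}\ge\frac{\sigma^2A}2 .$$

In case (a) there is no randomness in this identity. In case (b), generate the signs from a uniform perfect matching with an independent sign for each pair. Given the matching, $Z$ is a Rademacher sum with variance at most $\sigma^2A$, so $\mathbb EZ^4\le3\sigma^4A^2$. The Paley–Zygmund inequality then gives $Z^2\ge\sigma^2A/4$ with probability at least $1/48$. Therefore

$$\|Z\|\ge\frac{\sigma U}{2\sqrt k}\ge\frac{\sigma\sqrt k}{16\mu T} \tag{11}$$

holds with probability at least $\frac12$ in case (a), and at least $\frac1{96}$ in case (b).

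**Step 4: if $\|w^T\|\le Y$, then $Z$ is usually small.** Suppose $\|w^T\|\le Y$. By (9), $\pi_ty^t\le Y$ and $\sum_t\omega_tc_t\le Y$. Then (8) gives

$$\sum_t\omega_t\|g_t\|\le\frac Y\alpha,\qquad \sum_t\omega_t\|X_t\|\le\frac{2\alpha Y}\mu. \tag{12}$$

Let $R:=2\alpha Y/\eta$. Call step $t$ *outer* if $\|X_t\|>R$. Call it an *exit* if $\|X_t\|\le R$ and $\|X_{t+1}\|>3R$. On every other step, $\|X(\cdot)\|\le3R$. Let $W_{\rm out}$ and $W_{\rm exit}$ be the total weights of the two kinds. By (12), $W_{\rm out}\le\eta/\mu$.

Consider $(\|X_t\|-R)_+$, which starts at $0$ and ends at most $Y$.

- An outer step decreases it by at most $\omega_t(\sigma+\|g_t\|)$.
- An exit increases it by $\|X_{t+1}\|-R\ge\frac12\|X_{t+1}-X_t\|\ge\frac12\omega_t(\sigma-\|g_t\|)$.
- No other step decreases it.

Summing and using (12) gives $W_{\rm exit}\le2W_{\rm out}+4Y/(\alpha\sigma)$. Since $T\ge k\kappa$, our choice of $Y$ satisfies $4Y/(\alpha\sigma)\le\eta/\mu$. Hence $W_{\rm out}+W_{\rm exit}\le4\eta/\mu\le8\eta W$.

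It follows that $\|X(u)\|$ and $\|X(u+U)\|$ are both at most $3R$, except with probability $32\eta$. By (12), the integral of $\|g\|$ over the window has mean at most $2UY/(\alpha W)\le\alpha Y$. So it exceeds $\alpha Y/\eta$ with probability at most $\eta$. By (10), with probability at least $1-33\eta$ over $u$,

$$\|Z\|\le\frac{13\alpha Y}\eta<\frac{\sigma\sqrt k}{16\mu T}.$$

**Step 5: conclusion.** In case (a) this contradicts (11), so $\|w^T\|>Y$. In case (b) it gives $(1-33\eta)\,\mathbb P(\|w^T\|\le Y)\le\frac{95}{96}$, so $\mathbb P(\|w^T\|>Y)\ge\frac1{200}$. ∎

### B.2 Proof of Lemma 3.1

Let $A:=I-Q/n$. Since $\operatorname{tr}Q\le n$, we have $0\preceq A\preceq I$. Write $\mathbb E_t$ for the expectation given $i_0,\dots,i_{t-1}$, and let $\xi_t:=\tau_te_{i_t}-\mathbb E_t[\tau_te_{i_t}]$. Then

$$\mathbb E_t[\xi_t\xi_t^\top]\preceq\tfrac4nI,\qquad \|Q^{1/2}\xi_t\|\le4\sqrt q .$$

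For $t<\theta$ we have $a^{t+1}=Aa^t+\xi_t$. Hence $Q^{1/2}a^t=M^t$ for all $t\le\theta$, where

$$M^t:=\sum_{k<t}A^{t-1-k}Q^{1/2}\xi_k .$$

Fix $t$ and a unit vector $o$. Then $\langle o,M^t\rangle$ is a sum of martingale differences bounded by $4\sqrt q$. Their conditional variances sum to at most

$$4\sum_{j\ge0}\langle o,A^{2j}(I-A)o\rangle\le4 .$$

This proves part 1.

Lemma A.2 now gives $|\langle o,M^t\rangle|<1/(4\sqrt q)$, except with probability $2e^{-3/(416q)}\le2e^{-1/(140q)}$. Take a union bound over $1\le t\le T$ and over at most $2n$ vectors: the nonzero columns of $Q^{1/2}$ after normalization, and an orthonormal basis of the range of $Q$.

Each column has norm at most $\sqrt q$, so the first family gives $\|Q^{1/2}M^t\|_\infty\le\frac14$ for all $t\le T$. This rules out $\theta\le T$. The second family then gives $\langle a^t,Qa^t\rangle=\|M^t\|^2\le\operatorname{rank}(Q)/(16q)$. ∎

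### B.3 Proof of Corollary 3.4

Use $M:=\lceil\log_2(\Delta_0/\epsilon)\rceil$ stages and put $\eta:=p/(12M)$.

Each stage begins with $\lceil n\log(n/(6\eta))\rceil$ steps of size zero, during which it sets $s_i^0$ to the current loss $f_i(w)$. Some index is missed with probability at most $6\eta$.

The stage then runs Algorithm 1 for a number of steps drawn uniformly from $\{0,\dots,T-1\}$. We take $\ell$ and $\rho$ as in Theorem 3.3, and

$$\lambda=\frac2{\eta\mu T},\qquad\delta=\frac{\eta\epsilon}{11\Lambda\lambda},\qquad T\ge\frac{16\kappa}\eta+\sqrt{\frac{88\,\ell\Lambda}{\eta^3\mu\epsilon}\Big(\frac{\sigma^2}\mu+n\nu\Big)} .$$

These choices give $\lambda\le1/(8L)$, $\delta\ge2\ell\lambda\sigma^2$ and $\delta T\ge2\ell n\nu/\eta$.

Suppose the stage starts with error at most $\bar\Delta\in[\epsilon,\Delta_0]$. Then $D^2\le2\bar\Delta/\mu$, and (6) gives $\|s^0-s^*\|^2\le n\nu\bar\Delta$. So each of the three terms in (5) is at most $\eta\bar\Delta$. By Markov's inequality, the stage ends with error above $\bar\Delta/2$ with probability at most $6\eta$. A union bound over the stages completes the proof. ∎

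### B.4 Proof of Theorem 4.1

**Step 1: the weights.** Suppose a cycle starts with $\|a\|_\infty\le m/2$, as the first one does. Then $\beta_i\in[\frac12,\frac32]$ and $\tau_t\in[\frac14,\frac74]$. If the method does not halt, the next vector $a^+$ satisfies

$$|a_i^+|=\Big|\frac{W_i}\lambda-m\beta_i\Big|\le\frac3{2n}+\frac32\cdot\frac m8+\frac14\cdot\frac{9m}8\le\frac m2 .$$

By induction, all step sizes lie in $[0,2\lambda]$. Moreover, every completed cycle has $\lambda m/5\le W_i\le2\lambda m$.

**Step 2: the good event.** For each cycle, define a reference sequence on the indices of its fourth block by

$$\hat y^0=0,\qquad \hat y^{t+1}=\hat y^t-\lambda\hat\tau_tb_{i_t}+\frac\lambda nJ^\top\beta,\qquad \hat\tau_t=\beta_{i_t}+\operatorname{clip}\big(\langle b_{i_t},\hat y^t\rangle/\delta\big).$$

This is $-\lambda J^\top$ times the process of Lemma 3.1, with $Q=\frac\lambda\delta JJ^\top$ and $q=1/\ell$. Conditionally on the past, we therefore have $\max_{t\le N}\|\hat y^t\|\le\ell\sqrt r\lambda\sigma/4$, except with probability $4nNe^{-\ell/140}$.

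By the Chernoff bound, a given count in a given block leaves $[\frac78m,\frac98m]$ with probability at most $2e^{-m/192}$. So with probability at least $1-T^{-2}$, the method never halts and every cycle satisfies

$$\max_{t\le N}\|\hat y^t\|+2\lambda\sigma\le E:=\ell\sqrt r\lambda\sigma/3 .$$

Steps 3 to 6 are deterministic on this event.

**Step 3: notation for one cycle.** Let $x$ be the first iterate of the cycle, and let $x+v$ be the iterate after block 2. Let $x^0=x+v,x^1,\dots,x^N$ be the iterates of block 4. Let $R$ be the largest distance from $x$ to an iterate of the cycle. Put

$$u:=\lambda J^\top a,\qquad \alpha:=N\lambda L\le\tfrac1{1200},\qquad \chi:=\frac{N\lambda}n\sum_i\|h_i(x)\|,\qquad G:=\chi+\alpha R .$$

Since $J^\top\mathbf 1=0$, we have $\frac\lambda nJ^\top\beta=-u/N$. In particular $\|u\|/N\le2\lambda\sigma$.

On the ball of radius $R$ around $x$, we have $\|h_i\|\le\eta_i:=\|h_i(x)\|+LR$, and $\frac{N\lambda}n\sum_i\eta_i=G$. Consequently, with sums taken over block 4,

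$$\|Nv-u\|\le\tfrac32G,\qquad \lambda\sum_t\eta_{i_t}\le\tfrac98G,\qquad \lambda\sum_t\tau_t\|h_{i_t}(x^t)\|\le2G. \tag{13}$$

Also, every iterate of block 2, including $x+v$, is within $2\lambda\sigma+G/2$ of $x$.

**Step 4: tracking the predicted line.** Let $y^t:=x^t-x-(t+1)v$ and $\psi^t:=y^t-\hat y^t$, so that $\psi^0=0$. For $i=i_t$,

$$f_i(x^t)-s_i^t=\langle b_i,y^t\rangle+\xi_t,\qquad \xi_t:=B_i(x^t)-B_i(x)-(t+1)\big(B_i(x+v)-B_i(x)\big).$$

The error satisfies $|\xi_t|\le\eta_i(R+N\|v\|)$.

Let $\zeta_t:=\tau_t-\hat\tau_t$. Then $|\zeta_t|\le\frac12$. Since $\operatorname{clip}$ is nondecreasing and 1-Lipschitz, $\zeta_t(\langle b_i,\psi^t\rangle+\xi_t)\ge\delta\zeta_t^2$. Using $\lambda\sigma^2\le2\delta$, we get

$$\|\psi^t-\lambda\zeta_tb_i\|^2\le\|\psi^t\|^2+\lambda|\xi_t| .$$

The update of $\psi$ is

$$\psi^{t+1}=(\psi^t-\lambda\zeta_tb_i)-\lambda\tau_th_i(x^t)-(v-u/N).$$

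For nonnegative numbers, $\sqrt{(\sqrt A+C)^2+A'}\le\sqrt{A+A'}+C$. Induction on $t$ and (13) therefore give, for all $t\le N$,

$$\|\psi^t\|\le\sqrt{\tfrac98G(R+N\|v\|)}+\tfrac72G\le\tfrac18(R+\|u\|)+6G. \tag{14}$$

The last step uses $\sqrt{\frac98GA}\le\frac18A+\frac94G$ and $N\|v\|\le\|u\|+\frac32G$.

**Step 5: the radius and the leftover noise.** We have $x^t-x=(t+1)v+\hat y^t+\psi^t$. Together with Step 3 and (14), this gives

$$R\le\|u\|+E+\tfrac18(R+\|u\|)+8G.$$

Substituting $G=\chi+\alpha R$ and solving for $R$,

$$R\le\tfrac32\|u\|+2E+10\chi. \tag{15}$$

The value of $u$ in the next cycle is

$$u^+=u-\frac uN+\lambda\sum_t\tau_tb_{i_t}=-\frac uN-y^N-\lambda\sum_t\tau_th_{i_t}(x^t)-(Nv-u).$$

By (13), (14) and then (15),

$$\|u^+\|\le E+\tfrac18(R+\|u\|)+10G\le\tfrac12\|u\|+2E+13\chi. \tag{16}$$

**Step 6: descent.** Let $z:=x+u$. The terms $b_i$ cancel in its update, so

$$z^+=z-\sum\gamma\,h_i(w),$$

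where the sum runs over all steps $(i,\gamma,w)$ of the cycle. Since $\sum\gamma\le2N\lambda$, Cauchy–Schwarz and Lemma A.1(b) give

$$\Big\|\sum\gamma\,h_i(w)\Big\|^2\le4\alpha\sum\gamma B_i(w)\le\sum\gamma B_i(w).$$

Now apply Lemma A.1(c), and then Lemma A.1(d) with $W_i\ge\lambda m/5$:

$$\begin{aligned}\|z^+-w^*\|^2&\le\|z-w^*\|^2-\sum\gamma B_i(w)+2\alpha(R+\|u\|)^2\\&\le\|z-w^*\|^2-\frac{N\lambda}{10}\Delta(x)+3\alpha(R+\|u\|)^2 .\end{aligned} \tag{17}$$

Index the cycles by $k$, and let $\Sigma:=\sum_{k<K}\Delta(x_k)$. By Lemma A.1(b), $\sum_k\chi_k^2\le2\alpha N\lambda\Sigma$. Since $u_0=0$, (16) and Minkowski's inequality give

$$\Big(\sum_k\|u_k\|^2\Big)^{1/2}\le4\sqrt KE+26\Big(\sum_k\chi_k^2\Big)^{1/2}.$$

Combining this with (15),

$$\Big(\sum_k(R_k+\|u_k\|)^2\Big)^{1/2}\le12\sqrt KE+75\sqrt{2\alpha N\lambda\Sigma}.$$

Summing (17) over the cycles, with $z_0=w^0$, yields

$$\frac{N\lambda}{10}\Sigma\le D^2+864\,\alpha KE^2+67500\,\alpha^2N\lambda\Sigma .$$

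Since $67500\alpha^2\le\frac1{20}$ and $T=4KN$,

$$\frac\Sigma K\le\frac{80D^2}{\lambda T}+1920\,\ell^2rL\lambda^2\sigma^2 .$$

**Step 7: the bad event.** It has probability at most $T^{-2}$. By Lemma A.1(e), it adds at most $D^2/(\lambda T)+4L\lambda^2\sigma^2$ to the expectation. This gives the stated bound. ∎
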